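# The Downlink Cost of Locally Private Regression with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who uses public data to design a locally differentially private (LDP) mechanism must send that design to the data holders. We determine how many bits this takes. In our model the public regression function is $\alpha$-Hölder on $[0,1]^d$ with $\alpha\le1$, the private one differs from it by a $\beta$-Hölder offset with $\beta>\alpha$, and the covariate densities are bounded and have a bounded ratio. There are $n_q$ public samples and $n$ data holders, each of whom receives $b$ bits. Shared randomness is free. For $\varepsilon\le1$ and $N=n\varepsilon^2$, the minimax excess risk has order

$$\Big(N^{-\frac{\alpha}{\alpha+d}}\wedge n_q^{-\frac{2\alpha}{2\alpha+d}}\Big)+N^{-\frac{\beta}{\beta+d}}+\Big(N^{-\frac{2\alpha\beta}{d(\alpha+\beta)}}\wedge (Nb)^{-\frac{2\alpha\beta}{d(2\alpha+\beta)}}\Big),$$

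provided that $2\beta<d$ or the density is bounded below. The lower bound covers fully interactive protocols with unlimited uploads. The upper bound uses one round and one uploaded bit per holder. We also show that privatizing the leaves of an axis-parallel tree separately, as the locally private decision tree of Ma, Zhang, Cai and Yang does, cannot beat the rate for $b=0$. This holds for trees of any size, even when the public distribution is known.

## 1 Introduction

Local differential privacy is expensive in non-parametric regression. Over an $\alpha$-Hölder class it slows the rate from $n^{-2\alpha/(2\alpha+d)}$ to $(n\varepsilon^2)^{-\alpha/(\alpha+d)}$ [6, 13]. Ma, Zhang, Cai and Yang [16] proposed to reduce this cost with public data. Their locally differentially private decision tree (LPDT) grows a partition on a public sample, sends it to the data holders, and collects a noisy indicator of each leaf together with a noisy label.

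The guarantee stated for LPDT does not improve on the exponent available without public data, as Ma and Yang [15] point out. This is because only the covariate distributions are assumed to be similar. The limitations section of [16] asks what happens when the regression functions are related too, and when the public sample has intermediate size. A standard way to relate the regression functions is to let their difference be smoother than either of them [18, 9]; see [7] for a related model. One then fits the public function and estimates the difference from residuals.

Under LDP this recipe meets an obstacle that also motivates [16], namely the limited capacity of the holder's device. To form a residual, a holder needs the public model at her own covariate. She cannot ask for that value without revealing the covariate, so it appears that she must download the whole model. We ask how much she really has to download, and whether a tree is the right thing to send.

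The work on communication under LDP that we know of mostly concerns the upload [2, 8]. The closest result on the other direction is by Beimel, Korolova, Nissim, Sheffet and Stemmer [5]. Using parities and secret sharing, they construct a task in which a small trusted curator must speak before the local agents do. For classification with identical covariate distributions and a monotone link, Ma and Yang [15] find the minimax rate with public data and attain it with a tree. To our knowledge, no earlier work gives the minimax rate of a locally private transfer problem as a function of the download size.

Our contributions are as follows. All of them concern the offset model with $\varepsilon\le1$.

(i) We prove a lower bound for every public sample size and every download size $b$, valid for fully interactive protocols.

(ii) We match it up to constants when $2\beta<d$ or the density is bounded below. The protocol has one round, and if $d\ge4\alpha$ all holders receive the same message.

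(iii) We show that the download matters exactly when $d/\alpha-d/\beta>2$. The best rate then needs polynomially many bits, but polynomially fewer than a description of the public model.

(iv) We give an explicit public distribution on which the mechanism of LPDT, with any trees and any post-processing, cannot beat the optimal rate for $b=0$.

## 2 Methodology

Section 2.1 defines the protocols. Section 2.2 explains how the public model is compressed, Section 2.3 gives the privacy mechanism, and Section 2.4 assembles the estimator.

### 2.1 Preliminaries

**Notations.** The private records $(X_i,Y_i)$, $i\le n$, are i.i.d. from P on $[0,1]^d\times[-1,1]$. The public sample $D^{pub}$ consists of $n_q$ independent draws from Q on the same space. The covariate densities are $p$ and $q$, and the regression functions are $f^*$ and $g$. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm P}$ and $\|\cdot\|_{\rm Q}$ for the $L_2$ norms under Lebesgue measure, ${\rm P}_X$ and ${\rm Q}_X$. The excess risk is $\mathcal E(f)=\|f-f^*\|_{\rm P}^2$.

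Fix $c_L>0$. The ball $\mathcal H^s$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $c_L$, with those of top order being $(s-\lceil s\rceil+1)$-Hölder with constant $c_L$. Throughout, $0<\varepsilon\le1$ and $N=n\varepsilon^2\ge3$. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $c_L$ and the constants in Assumptions 3.2 and 3.3.

Let $\Pi_k$ be the partition into dyadic cubes of side $2^{-k}$. For a target accuracy $t\in(0,1]$ and $\alpha<\beta$, put

$$J=\Big\lceil\tfrac1\beta\log_2\tfrac2t\Big\rceil,\quad J'=\Big\lceil\tfrac1\alpha\log_2\tfrac2t\Big\rceil,\quad L=2^{Jd}\asymp t^{-d/\beta},\quad K=2^{J'd}\asymp t^{-d/\alpha}.\tag{1}$$

Thus $L$ coarse cubes resolve the offset, and $K$ fine cubes resolve $g$.

**Definition 2.1 (Protocol with downlink $b$).** All parties share a random string $\omega$, independent of the data. Only the curator sees $D^{pub}$. Each holder may send an opening message. The curator then repeatedly selects a holder and sends her one bit, using everything it has seen. She replies with a message of any length, possibly empty, computed from her record, $\omega$, her private coins and the bits she has received. Each holder receives $b$ bits in total, with padding if needed.

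The protocol is $\varepsilon$-LDP if the following holds for every holder, every $\omega$ and every received string $c\in\{0,1\}^b$. Changing her record changes the probability of any event about her sequence of messages by a factor of at most $e^\varepsilon$.

**Definition 2.2 (Leafwise protocol).** Let $\{A_j\}_{j\ge1}$ be a finite partition of $[0,1]^d$ into axis-parallel boxes. A leafwise channel releases variables $Z^0,Z^1,Z^2,\dots$ that are independent given the record $(x,y)$, where:

- $Z^0$ is an $\varepsilon$-LDP view of $y$ alone;
- $Z^j$ has law $\mu_j$ if $x\notin A_j$ and law $\mu_{j,y}$ if $x\in A_j$, with $e^{-\varepsilon}\le d\mu_{j,y}/d\mu_j\le e^\varepsilon$.

In a leafwise protocol the holders report once each, in order. Each uses a leafwise channel chosen from $\omega$, $D^{pub}$ and the earlier reports. The download is unlimited.

LPDT is leafwise under either of its splitting rules, with $Z^0$ the noisy label and $Z^j$ the randomized leaf indicator. The Laplace mechanisms of [6, 15] are leafwise as well.

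### 2.2 Coding the public model

Let $\hat g$ minimize the squared error on $D^{pub}$ over a minimal sup-norm $t$-net of $\mathcal H^\alpha$ contained in $\mathcal H^\alpha$. On each cube of $\Pi_k$, let $g_k$ equal the value of $\hat g$ at the center. Put

$$\bar g=g_{J'}=\sum_{k=J}^{J'}\Delta_k,\qquad \Delta_J=g_J,\qquad \Delta_k=g_k-g_{k-1}\quad(k>J).$$

Then $|\Delta_k|\le s_k$ for deterministic numbers $s_J=c_L$ and $s_k\asymp2^{-k\alpha}$, $k>J$.

We compress each $\Delta_k$ with the majority random access code; see Ambainis, Leung, Mančinska and Ozols [3]. To encode $v\in[-1,1]^D$, round it without bias to $\hat v\in\{\pm1\}^D$ and take uniform signs $\xi\in\{\pm1\}^D$ from $\omega$. The code is the single bit $c=\operatorname{sign}\langle\xi,\hat v\rangle$, with ties broken by a fair coin. By symmetry,

$$\mathbb E[c\,\xi_j]=\lambda_Dv_j,\qquad \lambda_D=\mathbb E|\xi_1+\dots+\xi_D|/D\ge(3D)^{-1/2}.\tag{2}$$

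The inequality follows from $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}$.

Given a power of two $m_k$, let $D_k=1\vee(2^{(k-J)d}/m_k)$. Cut each coarse cube into $m_kD_k$ cells of equal volume on which $\Delta_k$ is constant. Arrange these cells in $m_k$ groups of size $D_k$, and encode the values of $\Delta_k/s_k$ independently in each group. This *level-$k$ code* has $m_kL$ bits.

For $x$ in cell $I$ of group $G$, let $\chi(x)=c_G\xi_I$. By (2),

$$\mathbb E[S_k\chi(x)\mid D^{pub}]=\Delta_k(x),\qquad S_k:=s_k/\lambda_{D_k}\le s_k\sqrt{3D_k}.\tag{3}$$

Write $S=\sum_{k=J}^{J'}S_k$.

### 2.3 Privacy mechanism

Let $r=\lceil\beta\rceil-1$, and let $\mathcal V_j$ be the space of piecewise polynomials of degree at most $2r$ on $\Pi_j$. For $B\in\Pi_J$ with center $x_B$, consider the monomials of degree at most $2r$ in $2^J(x-x_B)$, multiplied by $\mathbf 1_B(x)$. Collect all of them in a vector $\Phi(x)$. Then $\|\Phi(x)\|_1\le C_0$ for a constant $C_0$. Every $\phi\in\mathcal V_J$ equals $\langle a_\phi,\Phi\rangle$ for a vector with $\|a_\phi\|_2^2\asymp L\|\phi\|_2^2$.

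Divide the holders into three teams of nearly equal size. Put $W_i=1$ in the first team and $W_i=Y_i$ in the second. In the third team, $\omega$ assigns level $k$ to a holder with probability $S_k/S$. She is given a level-$k$ code and sets $W_i=\chi(X_i)$.

Each holder applies a one-bit randomizer of the type used by Bassily and Smith [4]. She takes a uniform sign vector $\sigma_i$ from $\omega$ and releases $Z_i\in\{\pm1\}$ with conditional mean

$$\kappa\,W_i\langle\sigma_i,\Phi(X_i)\rangle/C_0,\qquad\kappa=\tanh(\varepsilon/2).\tag{4}$$

Let $\hat F_1(\phi)$, $\hat F_2(\phi)$ and $\hat F_3(\phi)/S$ be the averages of $C_0\kappa^{-1}Z_i\langle\sigma_i,a_\phi\rangle$ over the three teams. The linear functionals $\hat F_1,\hat F_2,\hat F_3$ estimate

$$F_1(\phi)=\int\phi\,d{\rm P}_X,\qquad F_2(\phi)=\int\phi f^*\,d{\rm P}_X,\qquad F_3(\phi)=\int\phi\bar g\,d{\rm P}_X.$$

*A code with $m_k=1$ never has to be sent.* It has one bit $c_B$ for each coarse cube $B$. The holder takes uniform signs $\sigma_i'$ from $\omega$. The curator defines $\sigma_i$ by multiplying the coordinates of $\sigma_i'$ that belong to $B$ by $c_B$. Then $\sigma_i$ is still uniform and independent of the codes and records. For $X_i$ in cell $I$,

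$$W_i\langle\sigma_i,\Phi(X_i)\rangle=\xi_I\langle\sigma_i',\Phi(X_i)\rangle,$$

which the holder can compute alone.

### 2.4 Coded offset regression

Let $T_jw$ be the piecewise Taylor polynomial of $w$ of degree $r$ at the centers of $\Pi_j$. The set $\mathcal W=\{T_Jw:w\in\mathcal H^\beta\}$ is compact. Let $m$ be the largest power of two not exceeding $1\vee(b/L)$, so that $mL\asymp b+L$.

> **Algorithm 1: Coded offset regression (COR)**
>
> **Input:** private records, $D^{pub}$, accuracy $t$, downlink $b$.
>
> 1. The curator computes $\bar g$ and sets $m_k=m$ for all $k$.
> 2. It draws a fresh code for each holder of the third team, and sends it if $m\ge2$.
> 3. Each holder releases the bit (4).
> 4. The curator finds $\hat w\in\arg\min_{v\in\mathcal W}\ \hat F_1(v^2)-2\hat F_2(v)+2\hat F_3(v)$.
>
> **Output:** $\hat f=\bar g+\hat w$.

If $n_q^{-2\alpha/(2\alpha+d)}\ge N^{-\alpha/(\alpha+d)}$, COR discards the public data. It sets $\bar g=0$ and $\hat F_3=0$, and replaces $\beta$ by $\alpha$ and $\mathcal H^\beta$ by an $\alpha$-Hölder ball containing $\mathcal H^\alpha+\mathcal H^\beta$. Appendix A gives a version of COR with a single broadcast message.

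## 3 Theoretical results

We state the privacy guarantee in Section 3.1 and the rates in Section 3.2. Section 3.3 translates the rates into resource requirements.

### 3.1 Privacy guarantee

**Theorem 3.1.** *COR and its broadcast version are $\varepsilon$-LDP and have downlink $b$. They use one round, and each holder uploads one bit.*

### 3.2 Minimax rate

**Assumption 3.2.** For some $0<\alpha\le1$ and $\beta>\alpha$, we have $g\in\mathcal H^\alpha$ and $w:=f^*-g\in\mathcal H^\beta$.

**Assumption 3.3.** For constants $0\le\underline c<1<\overline c$ and $\tau>1$, we have $\underline c\le p\le\overline c$ and $\tau^{-1}q\le p\le\tau q$.

Let $\mathcal P$ be the class of pairs $({\rm P},{\rm Q})$ satisfying both assumptions. Every such pair satisfies the two assumptions of [16]. With negative powers of zero read as $\infty$, define

$$\rho_1=N^{-\frac{\alpha}{\alpha+d}}\wedge n_q^{-\frac{2\alpha}{2\alpha+d}},\qquad\rho_2=N^{-\frac{\beta}{\beta+d}},\qquad\rho_3(b)=N^{-\frac{2\alpha\beta}{d(\alpha+\beta)}}\wedge(Nb)^{-\frac{2\alpha\beta}{d(2\alpha+\beta)}}.$$

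**Theorem 3.4 (Lower bound).** *For all integers $n_q,b\ge0$, every estimator obtained from an $\varepsilon$-LDP protocol with downlink $b$ satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\gtrsim\rho_1+\rho_2+\rho_3(b).$$

**Theorem 3.5 (Upper bound).** *Suppose that $2\beta<d$ or $\underline c>0$. For all integers $n_q,b\ge0$, COR with $t^2=\rho_1\vee\rho_2\vee\rho_3(b)$ satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\lesssim\rho_1+\rho_2+\rho_3(b).$$

*If also $d\ge4\alpha$, the broadcast version satisfies the same bound.*

The terms $\rho_1$ and $\rho_2$ are the familiar costs of learning the rough part and the offset. The new term is $\rho_3(b)$. The next theorem shows that separately privatized leaves cannot reduce it.

**Theorem 3.6 (Trees).** *For each $n$ and $\varepsilon$ there is a public distribution Q, with uniform covariates and a reflected cosine wave as regression function, such that the following holds. For every $n_q$ and every leafwise protocol, including one that knows Q, every estimator satisfies*

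$$\sup_{{\rm P}:({\rm P},{\rm Q})\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\gtrsim\rho_3(0).$$

*Over all of $\mathcal P$, the worst-case risk of a leafwise protocol is $\gtrsim\rho_1+\rho_2+\rho_3(0)$.*

This covers arbitrary depths, splitting rules and pruning rules, and a different tree for every holder. It also covers subtracting the public prediction inside each leaf, since $\mu_{j,y}$ may depend on $j$. The obstruction is that every leaf receives its own noise. COR pools many cells, with suitable signs, before noise is added.

Both lower bounds use the same effect. A bounded change of the covariate density can favor the places where $g$ is high. This raises local label averages exactly as a positive offset would. Telling the two explanations apart requires a query that correlates with the fine structure of $g$. The next result confirms that the covariate shift is responsible.

**Proposition 3.7.** *Suppose that $2\beta<d$ or $\underline c>0$. On the subclass of $\mathcal P$ with ${\rm P}_X={\rm Q}_X$, the minimax rate is $\rho_1+\rho_2$ for every $b\ge0$.*

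### 3.3 Complexity analysis

Under the condition of Theorem 3.5, and up to constants, risk $t^2$ is attainable exactly when either $N\gtrsim t^{-2-2d/\alpha}$ or

$$n_q\gtrsim\frac K{t^2}\qquad\text{and}\qquad N\gtrsim L^2\Big(\frac1{t^2}+\frac K{b+L}\Big).\tag{5}$$

The term involving $b$ can dominate only if $Kt^2\gg L$, that is, if $d/\alpha-d/\beta>2$. In that case there are three regimes:

- The first $L$ bits do not change the order of the required $N$.
- For $L\le b\le Kt^2$, the required $N$ is inversely proportional to $b$.
- Beyond $Kt^2$ bits there is no further gain, although describing $g$ to accuracy $t$ takes order $K$ bits.

**Table 1.** Order of $N$ needed for risk $t^2$ when $d/\alpha-d/\beta>2$. All rows but the first assume $n_q\gtrsim K/t^2$.

| Protocol | General | $d=12,\ \alpha=1,\ \beta=3$ |
|---|---|---|
| No public data | $K^2/t^2$ | $t^{-26}$ |
| Leafwise, any download | at least $KL$ | at least $t^{-16}$ |
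| Optimal, $b\le L$ | $KL$ | $t^{-16}$ |
| Optimal, $L\le b\le Kt^2$ | $KL^2/b$ | $t^{-20}/b$ |
| Optimal, $b\ge Kt^2$ | $L^2/t^2$ | $t^{-10}$ |

The separation also occurs when the public sample is the smaller one, as in [16]. In the example of Table 1, take $n_q=N^{14/15}$. COR then has risk of order $N^{-2/15}$ with $b=N^{1/3}$, and this order of $b$ is necessary. Every leafwise protocol has worst-case risk $\gtrsim N^{-1/8}$.

## 4 Conclusion

In the offset model, public data can improve the exponent of locally private regression. Under a bounded covariate shift, the attainable improvement depends on the number of bits sent to each holder, and (5) gives this dependence up to constants. When the download matters, a tree with separately privatized leaves gains nothing in rate from it, while a randomized code uses it optimally.

## 5 Limitations

The results concern pure LDP with $\varepsilon\le1$, fixed dimension and known smoothness. Shared randomness is not charged to the downlink. We make no claim about the curator's running time and report no experiments. Two cases remain open: the upper bound when $2\beta\ge d$ and the density may vanish, and whether one broadcast message suffices when $d<4\alpha$.

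## References

[1] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

[2] J. Acharya, Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. *ICML*, 2019.

[3] A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.

[4] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[5] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. arXiv:1912.08951, 2019.

[6] T. Berrett, L. Györfi, H. Walk. Strongly universally consistent nonparametric regression and classification with privatised data. *Electronic Journal of Statistics*, 2021.

[7] T. T. Cai, H. Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.

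[8] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

[9] S. Du, J. Koushik, A. Singh, B. Póczos. Hypothesis transfer learning via transformation functions. *NeurIPS*, 2017.

[10] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[11] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[12] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[13] L. Györfi, M. Kroll. On rate optimal private regression under local differential privacy. arXiv:2206.00114, 2022.

[14] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[15] Y. Ma, H. Yang. Optimal locally private nonparametric classification with public data. *JMLR*, 2024.

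[16] Y. Ma, H. Zhang, Y. Cai, H. Yang. Decision tree for locally private estimation with public data. *NeurIPS*, 2023.

[17] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] X. Wang, J. Oliva, J. Schneider, B. Póczos. Nonparametric risk and stability analysis for multi-task learning problems. *IJCAI*, 2016.

# Appendix

Appendix A describes the broadcast version, Appendix B decomposes the error of COR, and Appendix C contains the proofs.

## A The broadcast version

Let $k_0$ be the smallest integer $k\ge J$ with $2^{2\alpha(J'-k)}\le m$. For $k\le k_0$, take $m_k=1$ and use a fresh code for each holder. These codes are not sent.

For $k_0<k\le J'$, let $m_k$ be the largest power of two not exceeding

$$1\vee\Big[\tfrac12(1-2^{-\alpha})\,m\,\big(2^{-\alpha(k-k_0)}+2^{-\alpha(J'-k)}\big)\Big].\tag{6}$$

At each of these levels draw one code, independently across levels, and use it for all holders. Broadcast the codes with $m_k\ge2$. The rest of Algorithm 1 is unchanged.

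## B Error analysis

Let $v^*=T_Jw$ and $e_l=\hat F_l-F_l$. The population objective $F_1(v^2)-2F_2(v)+2F_3(v)$ differs from $\mathcal E(\bar g+v)$ by a term that does not depend on $v$. The definition of $\hat w$ therefore gives

$$\mathcal E(\hat f)\le\underbrace{\mathcal E(\bar g+v^*)}_{\text{pilot error }\Gamma}+\underbrace{|e_1(\hat w^2-v^{*2})|+2|e_2(\hat w-v^*)|+2|e_3(\hat w-v^*)|}_{\text{query error}}.\tag{7}$$

**Lemma B.1 (Pilot error).** *If $n_q\gtrsim K/t^2$, then $\mathbb E\Gamma\lesssim t^2$.*

**Lemma B.2 (Query error).** *Suppose that $N$ satisfies (5). For COR, and for its broadcast version when $d\ge4\alpha$,*

$$\mathbb E\,e_l(\phi)^2\lesssim t^2\|\phi\|_2^2/L\qquad\text{for all }\phi\in\mathcal V_J,\ l=1,2,3.\tag{8}$$

**Lemma B.3 (Total error).** *Suppose that $2\beta<d$ or $\underline c>0$. If $\mathbb E\Gamma\lesssim t^2$ and (8) holds, then $\mathbb E\,\mathcal E(\hat f)\lesssim t^2$.*

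## C Proofs

### C.1 Proof of Theorem 3.1

The mean in (4) lies in $[-\kappa,\kappa]$, whatever the holder receives. Every likelihood ratio is therefore at most $(1+\kappa)/(1-\kappa)=e^\varepsilon$.

If $m=1$, nothing is sent. Otherwise COR sends a holder at most $mL\le b$ bits. The bracketed terms in (6) sum to at most $m$, so the broadcast also has at most $mL\le b$ bits. ∎

### C.2 Tools for the lower bounds

We use Assouad's method, as in [10], and sum the information over coordinates before bounding it, as in [1].

**Likelihood ratios.** For a protocol of Definition 2.1, fix an arbitrary reference record $v_0$. For a leafwise protocol, let $v_0$ be a fictitious record with label $0$ that lies in no leaf.

Given a transcript, let $\Lambda_i(x,y)$ be the likelihood ratio of holder $i$'s messages under the record $(x,y)$ against $v_0$, with her received bits or assigned channel held fixed. We take jointly measurable versions. In both models $e^{-2\varepsilon}\le\Lambda_i\le e^{2\varepsilon}$, so

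$$\Lambda_i\ge e^{-2},\qquad|\Lambda_i-1|\le7\varepsilon.\tag{9}$$

The next lemma rests on the product form of transcript likelihoods, which is used for interactive LDP in [11, 14].

**Lemma C.1.** *Let $\mathsf M$ and $\mathsf M'$ be the laws of $(\omega,D^{pub},\text{transcript})$ under $({\rm P},{\rm Q})$ and $({\rm P}',{\rm Q}')$. Let $\mathbb E^{(i)}$ refer to a run under $({\rm P},{\rm Q})$ in which record $i$ is replaced by $v_0$. Then*

$${\rm KL}(\mathsf M,\mathsf M')\le n_q{\rm KL}({\rm Q},{\rm Q}')+e^2\sum_{i=1}^n\mathbb E^{(i)}\Big(\int\Lambda_i\,d({\rm P}-{\rm P}')\Big)^2.$$

*Proof.* Condition on $(\omega,D^{pub})$. By the chain rule, these variables contribute the first term.

The likelihood of a transcript is the product of the conditional likelihoods of its messages. Group the factors by holder. Given records $v_1,\dots,v_n$, the transcript then has density $\prod_i\Lambda_i(v_i)$ with respect to the run in which all records equal $v_0$. Its densities under P and ${\rm P}'$ are thus $\prod_ia_i$ and $\prod_ia_i'$, where $a_i=\int\Lambda_i\,d{\rm P}$ and $a_i'=\int\Lambda_i\,d{\rm P}'$.

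Under $\mathbb E^{(i)}$ the density is $\prod_{j\ne i}a_j$. Hence the conditional divergence equals $\sum_i\mathbb E^{(i)}[a_i\log(a_i/a_i')]$. Also $\mathbb E^{(i)}a_i=\mathbb E^{(i)}a_i'=1$, because each is the total mass of a transcript law. Now apply (9) and

$$a\log(a/a')\le(a-a')+(a-a')^2/a'.\qquad∎$$

**Bumps.** Let $x^\dagger=(1-x^1,x^2,\dots,x^d)$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $0\le\psi\le1$. At a level $j\ge1$, let $B_1,\dots,B_M$ be the $M=2^{jd}/2$ cubes of $\Pi_j$ in the left half $\{x^1\le1/2\}$. If $z_\ell$ is the lower corner of $B_\ell$, define

$$\psi_\ell(x)=\prod_{a=1}^d\psi\big(2^j(x^a-z_\ell^a)\big)$$

on the left half, and extend it by $\psi_\ell(x^\dagger)=-\psi_\ell(x)$.

For $\theta\in\{\pm1\}^M$, put $\psi_\theta=\sum_\ell\theta_\ell\psi_\ell$. Its $s$-Hölder norm is $\lesssim2^{js}$ for $s\in\{\alpha,\beta\}$, and $\psi_\theta^2$ does not depend on $\theta$. Let $\theta^\ell$ denote $\theta$ with coordinate $\ell$ flipped. In all constructions below, labels take the values $\pm1$.

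**Lemma C.2 (Assouad).** *Let $({\rm P}_\theta,{\rm Q}_\theta)$ have $p_\theta\ge1/2$ and $f^*_\theta=f_0+\delta\psi_\theta$. Let $\overline{\rm KL}$ be the average of ${\rm KL}(\mathsf M_\theta,\mathsf M_{\theta^\ell})$ over $\theta$ and $\ell$. If $\overline{\rm KL}\le1/2$, then $\max_\theta\mathbb E_\theta\,\mathcal E(\hat f)\gtrsim\delta^2$.*

*Proof.* Let $\hat\theta_\ell$ be the sign of $\delta\int(\hat f-f_0)\psi_\ell$. If $\hat\theta_\ell\ne\theta_\ell$, the support of $\psi_\ell$ contributes at least $\delta^2\|\psi_\ell\|_2^2/2\asymp\delta^2/M$ to $\mathcal E(\hat f)$. By the two-point testing bound and the inequalities of Pinsker and Jensen, the average probability of this event is at least $\frac12\big(1-(\overline{\rm KL}/2)^{1/2}\big)\ge\frac14$. ∎

**The confounded family.** Given $t$, use bumps at level $J$, so that $M=L/2$, and let $h=2^{-J'}$. Call a function $u$ *admissible* if $u(x^\dagger)=u(x)$, $|u|\le2^{d/2}$, and its Lipschitz constant is $\lesssim1/h$. For a small constant $\gamma\in(0,1)$, define

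$$q=1,\qquad g=\gamma tu,\qquad p_\theta=1+\gamma\psi_\theta u,\qquad w_\theta=-\gamma^2t\psi_\theta.\tag{10}$$

The function $\psi_\theta u$ is odd under $\dagger$, so $p_\theta$ integrates to one. Since $t\asymp h^\alpha\asymp2^{-J\beta}$, these pairs belong to $\mathcal P$ and satisfy $p_\theta\ge1/2$ once $\gamma$ is small. The public distribution does not depend on $\theta$. Implied constants in the divergence bounds below do not depend on $\gamma$.

With respect to Lebesgue measure times the uniform law on $\{\pm1\}$, the density of ${\rm P}_\theta$ is

$$(1+\gamma\psi_\theta u)\big(1+\gamma ty(u-\gamma\psi_\theta)\big)=1+\gamma tyu(1-\gamma^2\psi_\theta^2)+\gamma\psi_\theta\big[u+\gamma ty(u^2-1)\big].$$

Only the last term depends on $\theta$. Therefore

$${\rm P}_\theta-{\rm P}_{\theta^\ell}=2\gamma\theta_\ell\,\nu_\ell,\qquad\text{where }\nu_\ell\text{ has density }\psi_\ell\big[u+\gamma ty(u^2-1)\big].\tag{11}$$

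By oddness, $\nu_\ell([0,1]^d\times\{y\})=0$ for each $y$. We write $\nu_\ell(\phi)=\int\phi\,d\nu_\ell$. It remains to choose $u$ so that both $u$ and $u^2-1$ are hard to detect.

### C.3 Proof of Theorem 3.4

We prove the three terms separately.

**The term $\rho_3(b)$.** Let $\varphi(x)=\prod_a\cos(\pi x^a/2)\mathbf 1\{|x^a|\le1\}$, so that $\sum_{z\in\mathbb Z^d}\varphi(x-z)^2=1$. With independent uniform signs $\eta_z$, define

$$u(x)=\sum_{z\in\mathbb Z^d}\eta_z\varphi(x/h-z)$$

on the left half, and extend it evenly. Every realization is admissible. At every point, $\mathbb Eu(x)=0$ and $\mathbb Eu(x)^2=1$.

**Lemma C.3.** *For any fixed functions $\phi_c(x,y)$, $c\in\{0,1\}^b$, bounded in absolute value by $7\varepsilon$,*

$$\mathbb E_u\max_c\sum_{\ell=1}^{M}\nu_\ell(\phi_c)^2\lesssim\frac{\varepsilon^2(b+L)}{KL}.$$

*Proof.* Fix $c$. Write $\nu_\ell(\phi_c)$ as a sum over the $K/L$ fine cubes $I\subset B_\ell$, where the term for $I$ is the integral over $I\cup I^\dagger$. By (11), this term has mean zero and absolute value $\lesssim\varepsilon/K$. It depends only on the signs at the vertices of $I$.

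Color the fine cubes with $2^d$ colors according to the parities of their coordinates. Distinct cubes of one color share no vertex. Let $T_{c,\ell,o}$ be the sum of the terms of color $o$ in $B_\ell$. For fixed $c$ and $o$, these sums are independent over $\ell$.

Hoeffding's lemma gives $\mathbb Ee^{sT_{c,\ell,o}}\le e^{s^2v/2}$ for all real $s$, with $v\asymp\varepsilon^2/(KL)$. Integrating $s$ against the normal law $\mathcal N(0,1/(2v))$ yields $\mathbb E\exp(T_{c,\ell,o}^2/(4v))\le\sqrt2$. By Jensen's inequality,

$$\mathbb E\max_c\sum_\ell T_{c,\ell,o}^2\le4v\log\sum_c\mathbb E\exp\Big(\sum_\ell\frac{T_{c,\ell,o}^2}{4v}\Big)\le4v\log\big(2^b\,2^{M/2}\big).$$

Finally, $\nu_\ell(\phi_c)^2\le2^d\sum_oT_{c,\ell,o}^2$. Summing over the colors completes the proof. ∎

Under $\mathbb E^{(i)}$, holder $i$ has the fixed record $v_0$. Her messages, and hence $\Lambda_i$, are determined by $\omega$, her private coins $\zeta_i$ and the string $c$ she receives. So $\Lambda_i$ is one of $2^b$ functions $\Lambda_{i,c}$ that depend only on $(\omega,\zeta_i)$. This is true however the curator chooses the string. Since $\nu_\ell(1)=0$,

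$$\mathbb E^{(i)}\sum_\ell\nu_\ell(\Lambda_i)^2\le\mathbb E_{\omega,\zeta_i}\max_c\sum_\ell\nu_\ell(\Lambda_{i,c}-1)^2.$$

The law of $(\omega,\zeta_i)$ depends on neither $u$ nor $\theta$. When Lemma C.1 is applied to $(\theta,\theta^\ell)$, the expectation $\mathbb E^{(i)}$ does not depend on $\ell$. Lemmas C.1 and C.3 together with (11) therefore give

$$\mathbb E_u\overline{\rm KL}\lesssim\gamma^2\,\frac{N(b+L)}{KL^2}.$$

Take $t^2=\rho_3(b)$. By (1), $N\lesssim KL$ and $Nb\lesssim KL^2$, so the right-hand side is $\lesssim\gamma^2$. For small $\gamma$, some realization of $u$ has $\overline{\rm KL}\le1/2$. Lemma C.2 with $f_0=g$ and $\delta=-\gamma^2t$ gives risk $\gtrsim\rho_3(b)$.

**The term $\rho_2$.** Take $t^2=\rho_2$, $p=q=1$, $g=0$ and $w=\gamma t\psi_\theta$ at level $J$. By (9),

$$\Big|\int\Lambda_i\,d({\rm P}_\theta-{\rm P}_{\theta^\ell})\Big|\lesssim\gamma\varepsilon t/L.$$

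Hence $\overline{\rm KL}\lesssim\gamma^2Nt^2/L^2\lesssim\gamma^2$, and Lemma C.2 applies.

**The term $\rho_1$.** Take $t^2=\rho_1$, $p=q=1$, $w=0$ and $g=\gamma t\psi_\theta$ at level $J'$. For small $\gamma$ we have $|g|\le1/2$, so ${\rm KL}({\rm Q}_\theta,{\rm Q}_{\theta^\ell})\lesssim\gamma^2t^2/K$. Lemma C.1 gives

$$\overline{\rm KL}\lesssim\gamma^2\big(n_qt^2/K+Nt^2/K^2\big)\lesssim\gamma^2,$$

and Lemma C.2 applies again. ∎

### C.4 Proof of Theorem 3.6

Take $t^2=\rho_3(0)$. In (10), let

$$u(x)=\sqrt2\cos\big((x^1+\dots+x^d)/h\big)$$

on the left half, extended evenly. This function is admissible, and it fixes Q. On the left half, $u^2-1=\cos(2(x^1+\dots+x^d)/h)$.

We first bound the mass that $\nu_\ell$ gives to a box. For any interval $I$, any $z$ and $k\in\{1,2\}$, integration by parts gives

$$\Big|\int_I\psi(2^J(s-z))\,e^{\mathrm iks/h}\,ds\Big|\le\Big(2+\int|\psi'|\Big)h.$$

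The integral of $\psi_\ell u$ or $\psi_\ell(u^2-1)$ over a box in the left half is, up to a constant, the real part of a product of $d$ such integrals. The right half is handled by reflection. Every box $A$ thus satisfies $|\nu_\ell(A\times\{y\})|\lesssim h^d=1/K$.

The total variation of $\nu_\ell$ is $\lesssim1/L$. So for every partition into boxes,

$$\sum_j\nu_\ell(A_j\times\{y\})^2\lesssim\frac1{KL}.\tag{12}$$

Now condition on everything before holder $i$ reports, which fixes her channel. For $x\in A_j$,

$$\Lambda_i(x,y)=\Lambda^0(y)\big(1+a_j(y)\big),\qquad a_j(y)=\frac{d\mu_{j,y}}{d\mu_j}(Z^j)-1,$$

where $\Lambda^0\le e$ is the likelihood ratio of $Z^0$. Under the record $v_0$, the variables $a_j(y)$ are independent over $j$, centered, and bounded by $2\varepsilon$. Because $\nu_\ell([0,1]^d\times\{y\})=0$,

$$\nu_\ell(\Lambda_i)=\sum_{y=\pm1}\Lambda^0(y)\sum_ja_j(y)\,\nu_\ell(A_j\times\{y\}).$$

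By (12), $\mathbb E^{(i)}\nu_\ell(\Lambda_i)^2\lesssim\varepsilon^2/(KL)$. Lemma C.1 gives $\overline{\rm KL}\lesssim\gamma^2N/(KL)\lesssim\gamma^2$, and Lemma C.2 proves the first claim.

The proofs for $\rho_1$ and $\rho_2$ in Section C.3 use the protocol only through (9) and Lemma C.1. They therefore apply to leafwise protocols, which proves the second claim. ∎

### C.5 Proofs of results in Section B

***Proof of Lemma B.1.*** We use two standard facts. The net $\mathcal N$ satisfies $\log|\mathcal N|\lesssim t^{-d/\alpha}$ [17, Theorem 2.7.1]. For bounded labels, least squares over a finite, uniformly bounded class satisfies

$$\mathbb E\|\hat g-g\|_{\rm Q}^2\le2\min_{v\in\mathcal N}\|v-g\|_{\rm Q}^2+C(1+\log|\mathcal N|)/n_q,$$

where $C$ depends only on the bounds [12, Theorem 7.1]. The right-hand side is $\lesssim t^2$. The lemma follows from

$$\Gamma\le3\big(\|\bar g-\hat g\|_\infty^2+\tau\|\hat g-g\|_{\rm Q}^2+\|T_Jw-w\|_\infty^2\big),$$

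since both sup norms are $\lesssim t$. ∎

***Proof of Lemma B.2.*** Condition on $D^{pub}$ and, in the broadcast version, on the common codes. Within each team, the summands $C_0\kappa^{-1}Z_i\langle\sigma_i,a_\phi\rangle$ are i.i.d. By (4), their mean is $\mathbb E[W_i\phi(X_i)]$. Their second moment is $C_0^2\kappa^{-2}\|a_\phi\|_2^2\lesssim L\|\phi\|_2^2/\varepsilon^2$. Each $\hat F_l(\phi)$ therefore has conditional variance $\lesssim(1+S^2)L\|\phi\|_2^2/N$. By (5), this is $\lesssim t^2\|\phi\|_2^2/L$ as soon as

$$S\lesssim1+t\sqrt{K/(mL)}.\tag{13}$$

The estimators $\hat F_1$ and $\hat F_2$ are unbiased. It remains to prove (13) and to control the conditional bias of $\hat F_3$. Note that $S_J\lesssim1$ and $2^{J'(d/2-\alpha)}\asymp t\sqrt K$.

*(i) Fresh codes.* By (3), $\hat F_3$ is unbiased and

$$S\lesssim1+(mL)^{-1/2}\sum_{J<k\le J'}2^{k(d/2-\alpha)}.$$

If $d>2\alpha$, the sum is $\lesssim t\sqrt K$. If $d\le2\alpha$, it is at most $J'\lesssim J\lesssim\sqrt L$. In both cases (13) holds.

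*(ii) Broadcast: the bound (13).* If $k_0>J$, minimality of $k_0$ gives $2^{-\alpha(J'-k_0)}\lesssim m^{-1/2}$. Since $d/2-\alpha\ge\alpha$,

$$\sum_{J<k\le k_0}S_k\lesssim\frac{2^{k_0(d/2-\alpha)}}{\sqrt L}\lesssim t\sqrt{\frac KL}\,2^{-\alpha(J'-k_0)}\lesssim t\sqrt{\frac K{mL}}.$$

For $k>k_0$, (6) gives $m_k\gtrsim m2^{-\alpha(J'-k)}$. Hence

$$S_k\lesssim2^{-k\alpha}+t\sqrt{K/(mL)}\;2^{-(J'-k)(d-3\alpha)/2}.$$

Summing over $k$ proves (13).

*(iii) Broadcast: the bias.* Let $\chi_k$ be the sign function of the common code at level $k$. The conditional bias of $\hat F_3(\phi)$ is

$$\sum_{k>k_0}\int\phi\,(S_k\chi_k-\Delta_k)\,d{\rm P}_X.$$

Given $D^{pub}$, the contributions of different levels and groups are independent and centered.

Put $a_I=\int_I\phi\,d{\rm P}_X$. Since $c_G^2=1$, a group $G$ at level $k$ contributes variance at most

$$S_k^2\,\mathbb E\Big(\sum_{I\in G}\xi_Ia_I\Big)^2=S_k^2\sum_{I\in G}a_I^2.$$

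Each cell has volume $1/(Lm_kD_k)$, so $a_I^2\le\overline c^{\,2}(Lm_kD_k)^{-1}\int_I\phi^2$. By (6) we also have $m_k\gtrsim m2^{-\alpha(k-k_0)}$. The mean squared bias is therefore

$$\lesssim\|\phi\|_2^2\sum_{k>k_0}\frac{s_k^2}{m_kL}\lesssim\|\phi\|_2^2\,\frac{2^{-2\alpha k_0}}{mL}\le\|\phi\|_2^2\,\frac{2^{-2\alpha J'}}L\lesssim\frac{t^2\|\phi\|_2^2}L.\qquad∎$$

***Proof of Lemma B.3.*** For $j\le J$, let $E_j$ be the sum of the norms of $e_1,e_2,e_3$ as linear functionals on $(\mathcal V_j,\|\cdot\|_2)$. The space $\mathcal V_j\subset\mathcal V_J$ has dimension $\lesssim2^{jd}$. Applying (8) to an orthonormal basis gives

$$\mathbb EE_j^2\lesssim t^2\,2^{(j-J)d}.$$

*(i) The case $\underline c>0$.* Functions in $\mathcal W$ are uniformly bounded. The query error in (7) is thus

$$\lesssim E_J\|\hat w-v^*\|_2\lesssim E_J\big(\mathcal E(\hat f)^{1/2}+\Gamma^{1/2}\big).$$

It follows that $\mathcal E(\hat f)\lesssim\Gamma+E_J^2$, which has expectation $\lesssim t^2$.

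*(ii) The case $2\beta<d$.* For $v\in\mathcal H^\beta$ and $k\in\{1,2\}$, write

$$(T_Jv)^k=\sum_{j=0}^J\big[(T_jv)^k-(T_{j-1}v)^k\big],\qquad T_{-1}v=0.$$

The $j$-th term lies in $\mathcal V_j$. By Taylor's theorem, its sup norm is $\lesssim2^{-j\beta}$. The query error is therefore $\lesssim\sum_j2^{-j\beta}E_j$, and

$$\mathbb E\sum_{j=0}^J2^{-j\beta}E_j\lesssim t\,2^{-Jd/2}\sum_{j=0}^J2^{j(d/2-\beta)}\lesssim t\,2^{-J\beta}\lesssim t^2.\qquad∎$$

### C.6 Proof of Theorem 3.5

Suppose first that COR uses the public data. By (1), the choice of $t$ has three consequences:

- $t^2\ge\rho_1$ gives $n_q\gtrsim K/t^2$;
- $t^2\ge\rho_2$ gives $N\gtrsim L^2/t^2$;
- $t^2\ge\rho_3(b)$ gives $N\gtrsim KL$ or $Nb\gtrsim KL^2$, and hence $N(b+L)\gtrsim KL^2$.

So (5) holds, and Lemmas B.1–B.3 give the bound.

Suppose next that COR discards the public data. Then $\beta$ is replaced by $\alpha$, the offset is $f^*$ itself, and $L\asymp t^{-d/\alpha}$. The bound $\Gamma\lesssim t^2$ is deterministic. The inequality $t^2\ge N^{-\alpha/(\alpha+d)}$ gives $N\gtrsim L^2/t^2$. The variance bound in the proof of Lemma B.2 then gives (8) for $e_1$ and $e_2$, while $e_3=0$. Lemma B.3 applies, because $2\beta<d$ implies $2\alpha<d$. ∎

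### C.7 Proof of Proposition 3.7

The constructions for $\rho_1$ and $\rho_2$ in Section C.3 have ${\rm P}_X={\rm Q}_X$, which gives the lower bound.

For the upper bound, take $t^2=\rho_1\vee\rho_2$. If the public data are discarded, the argument of Section C.6 applies unchanged. Otherwise $n_q\ge2$. Fit $\hat g$ on one half of the public sample, and let $\hat F_3(\phi)$ be the average of $\phi\bar g$ over the other half.

Since ${\rm P}_X={\rm Q}_X$, this estimator is conditionally unbiased. Its variance is $\lesssim\|\phi\|_2^2/n_q\lesssim t^2\|\phi\|_2^2/L$. The first two teams need no download, and their errors satisfy (8) because $N\gtrsim L^2/t^2$. Lemmas B.1 and B.3 complete the proof. ∎
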